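# How Few Long-Range Measurements Suffice for Distance Matrix Reconstruction in a Connected Sensor Network?

Claude

*Autonomous unpublished manuscript*

***Abstract*— Drineas et al. test their reconstruction algorithm in a model where $n$ sensors in the unit square measure every distance up to a radius $R$, and each longer distance with a small probability $p$. We ask how small $p$ may be. For arbitrary sensor positions, matrix completion gives mean squared error of order $1/(np)$, which calls for more long-range measurements than sensors. We show that $p\gg n^{-3/2}$ suffices for every $R\in[1/n,1]$, provided that the graph of in-range pairs is connected and known and the noise is sub-Gaussian. This amounts to little more than $\sqrt n$ long-range measurements in the whole network. For Gaussian noise of fixed variance, we determine the optimal worst-case error up to constant factors, for all $p$ and all $4/n\le R\le 1/6$, and attain it in polynomial time. At $R=n^{-1/2}$ it is $\min\{1,1/(np^{2/3})\}$. Choosing the long-range pairs adaptively does not improve it. If the in-range pairs are not identified, then for $4/n\le R\le n^{-1/2}$ no method beats the matrix completion rate.**

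## I. Introduction

A sensor can usually measure its distance only to nearby sensors. In a densely filled square, these measurements pin down the geometry. In a network made of thin corridors they need not, because a corridor can bend or contract while every measured distance stays the same.

Drineas et al. [1] obtain a guarantee for all deployments by assuming that every pair, however distant, is measured with a known probability of at least $p$. In their simulations, pairs within distance $R$ are always measured and other pairs are measured with probability $p=1/100$. Their bound depends on the sampling only through $p$, so it draws no benefit from the short-range measurements.

This raises a question. *If the short-range network is connected, how many long-range measurements does it need?* Connectivity is far weaker than rigidity, and a connected network can have a number of degrees of freedom proportional to $n$. One might therefore expect the answer to be of order $n$.

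We show that, when the in-range pairs are known, the worst-case answer is of order
$$\min\{nR,\ 1/R\}\le\sqrt n .$$
Accurate reconstruction is thus possible when almost no sensor has a long-range measurement. For a fixed level of Gaussian noise and $4/n\le R\le1/6$, we find the optimal error as a function of $n$, $R$ and $p$, with no logarithmic gap. We also show that knowing the detection probabilities, which [1] regards as a mild requirement, can be worth a factor of $\sqrt n$ in the number of measurements.

Section III states the problem and explains the error rate. Sections IV and V present and analyze the algorithm. Section VI gives the matching lower bound, and Section VII examines the assumptions.

## II. Related Work

The bound of [1] on the mean squared error is of order $1/\sqrt{np}$. Later work on low-rank completion improved this to $1/(np)$, which is optimal under uniform sampling [2], [3]. See [4] for the algorithm of [1], and [5] for recent work on uniformly sampled distance matrices. To our knowledge, $1/(np)$ is the best previous rate for arbitrary deployments. Our bound is never of larger order, and it can vanish when $np\to0$.

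A second line of work uses only short-range information and assumes uniformly random positions [6], [7], [8]. Geometric graphs with added random edges are studied in [9], where the added edges are contamination to be removed. In our setting they carry the missing information.

Side information is known to reduce the cost of matrix completion, whether it comes as a subspace [10] or as a graph [11]. The exponent $2/3$ is familiar from denoising on trees and general graphs [12]. The quantity $\sqrt n$ recalls Few's bound on the shortest path through $n$ points of a square [13].

Several of our tools are borrowed. Assembling local maps appears in [14] and is suggested in [1]. Our convex program combines the trace penalty of [3] with a max-norm constraint, as in [15]. Using Grothendieck's inequality to avoid logarithmic losses follows [16], and the first inequality of Lemma 1 is from [17]. The lower bounds use Assouad's and Le Cam's methods [18].

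## III. Reconstruction from Rare Long-Range Measurements

### A. Problem Statement

A *deployment* is an arbitrary list of points $x_1,\dots,x_n\in[0,1]^2$, not necessarily distinct. Let $D_{ij}=\|x_i-x_j\|^2$. A pair is *in range* if $\|x_i-x_j\|\le R$, and the in-range pairs form the *disk graph* $G$.

Each unordered pair is detected independently with probability $p_{ij}$. This probability is $1$ for pairs in range and $p\in(0,1)$ for all others. A detected pair reports $D_{ij}+\epsilon_{ij}$. The noise variables are independent of each other and of the detections, and they satisfy $\mathbb E e^{t\epsilon_{ij}}\le e^{\sigma^2t^2/2}$ for all real $t$. The error of an estimate $\hat D$ is
$$\operatorname{err}(\hat D)=\frac1{n^2}\,\mathbb E\|\hat D-D\|_F^2 .$$

**Notation.** The letters $c,C$ denote positive constants that depend only on $\sigma$ and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$. The all-ones vector is $\mathbf 1$, and $L=I-\mathbf 1\mathbf 1^T/n$. For a Gram matrix $Q$ with diagonal $z$, the matrix of squared distances is
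$$\mathcal D(Q)=z\mathbf 1^T+\mathbf 1z^T-2Q .$$

### B. Assumptions

*Assumption 1:* The graph $G$ is known, as are $R$, $p$ and $\sigma$.

In this model, knowing $G$ and $p$ is the same as knowing all the $p_{ij}$, which is the first assumption of [1].

*Assumption 2:* The graph $G$ is connected.

We assume nothing else about the shape, density or rigidity of the network.

### C. The Error Rate

Put
$$M=n^2p,\qquad N=\min\{n,R^{-2}\}.$$
The expected number of long-range measurements is at most $M$. The number of sensors that are pairwise out of range is $O(N)$. We will show that the optimal error has the order of
$$\psi=\min\Big\{1,\Big(\frac{NR}{M}\Big)^{2/3},\frac NM\Big\}+\min\Big\{R^2,\sqrt{\frac Nn},\frac nM\Big\}.\tag{1}$$

The first term is the cost of finding the overall shape. A connected network splits into about $NR/\delta$ patches of diameter $\delta\ge R$, and placing $K$ patches costs $K/M$. Balancing $\delta^2$ against $NR/(\delta M)$ gives the exponent $2/3$. The second term is the cost of telling nearby sensors apart.

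| Radius $R$ | Order of $\psi$ | $\psi\to0$ exactly when |
|---|---|---|
| $4/n$ | $\min\{1,M^{-2/3}\}$ | $p\gg n^{-2}$ |
| $n^{-1/2}$ | $\min\{1,1/(np^{2/3})\}$ | $p\gg n^{-3/2}$ |
| constant | $\min\{1,1/M\}+\min\{n^{-1/2},1/(np)\}$ | $p\gg n^{-2}$ |

At constant radius, the error stays at order $n^{-1/2}$ throughout $n^{-3/2}\le p\le n^{-1/2}$.

## IV. PATCH-RECONSTRUCT

A *patch system* is a partition of the sensors into $K$ patches, together with local coordinates $u_i$ in the unit disk. The partition may depend only on $G$. The local coordinates may depend only on measurements inside patches. The *defect* $\delta$ of the system is given by
$$\delta^2=\frac1n\sum_{\text{patches }P}\ \min_T\sum_{i\in P}\|x_i-Tu_i\|^2,$$
where $T$ ranges over isometries of the plane. We use three systems.

- **Singletons.** Each sensor is a patch, and $u_i=0$.
- **Hop patches**, with an integer parameter $h\ge1$. Choose a maximal set of centers that are pairwise at least $2h+2$ hops apart in $G$. Assign each sensor to a center with the fewest hops to it, and put $u_i=0$.
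- **Clique patches.** Partition $G$ into cliques, using at most three times the minimum number. Pirwani and Salavatipour [19] show that this can be done in polynomial time from the adjacency matrix of a planar-embedded unit disk model's graph, without its coordinates. Run classical multidimensional scaling (MDS) on each clique, keeping the two largest eigenvalues and replacing negative ones by zero. Project the resulting points onto the unit disk to obtain the $u_i$.

Let $\mathcal V\subseteq\mathbb R^n$ be the space of vectors that, on each patch, are an affine function of $u_i$. It contains $\mathbf 1$ and has dimension at most $3K$.

**Algorithm PATCH-RECONSTRUCT**

1) Build a patch system. The choice depends only on $n,R,p$ and is specified in the proof of Theorem 1.
2) Form the symmetric matrix
$$S_{ij}=\begin{cases}\|u_i-u_j\|^2&\text{if $i,j$ are in the same patch},\\ (D_{ij}+\epsilon_{ij})/p_{ij}&\text{if not, and the pair was detected},\\ 0&\text{otherwise.}\end{cases}$$
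3) Let $\hat Q$ minimize $\|S-\mathcal D(Q)\|_F^2+\lambda\operatorname{tr}Q$ subject to
$$Q\succeq0,\qquad Q\mathbf 1=0,\qquad \operatorname{range}(Q)\subseteq\mathcal V,\qquad Q_{ii}\le36\ \text{ for all } i.$$
4) Return $\hat D=\mathcal D(\hat Q)$.

Here $\lambda=4C_1\tau$, where $\tau=\sqrt{K/p}$ and $C_1$ is the constant of Lemma 2. Step 3 is a semidefinite program. The analysis needs its objective minimized only to within an additive error of $1$, so the algorithm runs in polynomial time.

## V. Analysis of PATCH-RECONSTRUCT

The lemmas of this section are proved in the Appendix. The first compares two configurations through their Gram matrices.

*Lemma 1:* Let $X,Y$ be real matrices of the same shape, with $\operatorname{rank}X\le2$, and let $F=YY^T-XX^T$. There is an orthogonal matrix $O$ such that $H=YO-X$ satisfies
$$\|HH^T\|_F\le\sqrt2\,\|F\|_F,\qquad \|H\|_F^2\le\operatorname{tr}F+4\|F\|_F .$$
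If $X$ and $Y$ have two columns, then also $\|H\|_F^2\le2\|F\|_F$.

For very small $p$, the spectral norm of the sampling noise is too large to be useful. We control the noise only in the directions that the program can take.

*Lemma 2:* Condition on the measurements inside patches, and let $W=S-\mathbb ES$. There are a constant $C_1$ and a random variable $\xi\ge0$, with $\Pr[\xi>t]\le e^{-t}$, such that
$$|\langle W,HH^T\rangle|\le C_1\tau\|H\|_F^2+C_1(1+\xi)\,\tau\,(\tau+\|HH^T\|_F)$$
for every matrix $H$ whose columns lie in $\mathcal V$ and whose rows have norm at most $12$.

It follows that the cost of assembling local maps depends only on their number. The patches may have very different sizes, and the deployment may be nearly collinear.

*Lemma 3:* For every patch system, $\operatorname{err}(\hat D)\le C\,(\mathbb E\delta^2+K/M)$.

*Lemma 4:* Let $R\le1$ and let $G$ be connected.

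(a) Hop patches have $K\le\max\{1,12N/h\}$ and $\delta\le3hR$.

(b) Clique patches have $K\le18N$ and $\mathbb E\delta^2\le C\sqrt{N/n}$.

Combining the last two lemmas gives the upper bound.

**Theorem 1:** *Let $1/n\le R\le1$ and $0<p<1$. Under Assumptions 1 and 2, PATCH-RECONSTRUCT satisfies $\operatorname{err}(\hat D)\le C\psi$ for every deployment. In particular,*
$$\operatorname{err}(\hat D)\le C\Big(\frac1{np^{2/3}}+\frac1{n^{1/3}}\Big).\tag{2}$$

*Proof:* Note that $1\le NR\le\sqrt n$. If $M\le NR$, then $\psi\ge1$. Any patch system will do, because the entries of $\hat D$ are bounded.

If $NR<M\le N/R^2$, the first term of (1) is $(NR/M)^{2/3}$. Use hop patches with $h=\lceil(N/(MR^2))^{1/3}\rceil$. By Lemmas 3 and 4, the error is at most
$$C\Big(h^2R^2+\frac{N}{hM}+\frac1M\Big)\le C\Big(\frac{NR}M\Big)^{2/3}.$$

If $M>N/R^2$, the first term of (1) is $N/M$. Hop patches with $h=1$, clique patches and singletons give errors of at most
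$$C(R^2+N/M),\qquad C(\sqrt{N/n}+N/M),\qquad Cn/M,$$
respectively. Use the system that corresponds to the minimum in the second term of (1).

For (2), the first term of (1) is at most $(\sqrt n/M)^{2/3}=1/(np^{2/3})$. The second is at most $\min\{R^2,1/(R\sqrt n)\}\le n^{-1/3}$. $\diamond$

## VI. Worst-Case Deployments

We compare the algorithm with a more powerful class of methods. An *adaptive scheme with budget $M$* is given $G$ and all in-range measurements. It then requests out-of-range pairs one at a time, and each request is answered with fresh noise. Its expected number of requests is at most $M$ for every deployment. Random detection with probability $p$ is a special case.

The next lemma reduces the lower bound to finding deployments with many independently movable parts.

*Lemma 5:* Consider deployments indexed by $\theta\in\{0,1\}^B$, all with the same disk graph. Let $I_1,\dots,I_B$ be disjoint sets of sensors. Suppose that the positions in $I_b$ depend only on $\theta_b$ and that all other sensors are fixed. Suppose also that flipping $\theta_b$

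(i) moves each sensor by at most $3a$;

(ii) changes the in-range squared distances by a vector of squared norm at most $\kappa$;

(iii) changes the block of $D$ between $I_b$ and the fixed sensors by a matrix of squared Frobenius norm at least $c_0n^2a^2/B$.

If the noise is $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and $\kappa+Ma^2/B$ is below a small constant, then every adaptive scheme with budget $M$ has error at least $c_0a^2/8$ for some $\theta$. With exact measurements, the same conclusion holds if $\kappa=0$ and $M\le B/4$.

**Theorem 2:** *Let $4/n\le R\le1/6$, and let the noise be $\mathcal N(0,\sigma^2)$ with $\sigma>0$. Every adaptive scheme with budget $M$ has error at least $c\psi$ on some connected deployment. If $M\le NR/32$, the worst-case error is at least an absolute constant even when all measurements are exact.*

*Proof:* Here $NR\ge4$ and $N\ge24$. Put $w=\lfloor NR/4\rfloor\asymp NR$ and $s=\lfloor n/N\rfloor\asymp n/N$.

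We use two comb-shaped networks, one for each term of (1). Each has a vertical spine starting at the origin and $w$ horizontal rows, and consists of at most $2N/3$ points called *joints*. We put $s$ sensors at every joint. The remaining sensors, at least $n/4$ of them, go to the origin.

**Rows that fold like an accordion.** The spine joints are $(0,jR)$ for $0\le j\le2w-2$, and a row starts at every second one. A row has $g=\lfloor2/(3R)\rfloor\ge4$ further *base joints* on its horizontal line, separated by gaps of $1.5R$. Above each gap is an *apex joint*, at distance exactly $R$ from both ends of the gap. There are at most $w(2g+2)\le5N/12$ joints.

Fix an integer $1\le\ell\le g/4$ and a number $0<a\le0.3\,\ell R$. In the last $\lfloor g/2\rfloor$ gaps of each row, choose as many disjoint blocks of $2\ell$ consecutive gaps as possible. This gives $B\asymp N/\ell$ blocks, all at abscissa at least $3/8$. When $\theta_b=1$, lengthen the first $\ell$ gaps of block $b$ by $a/\ell$ and shorten the other $\ell$ by the same amount. The apexes follow, and the two ends of the block stay fixed. Let $I_b$ consist of the sensors strictly between these ends.

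All gaps remain in $[1.2R,1.8R]$, and all apex heights remain in $[0.43R,0.8R]$. Nonconsecutive joints of a row are at least $1.2R$ apart horizontally, and different rows are at least $1.2R$ apart vertically. A moving joint is therefore in range of only its two neighbors in the row, both at distance exactly $R$. Thus $G$ is connected and independent of $\theta$, and $\kappa=0$.

An apex height changes by at most $2a/\ell$, so (i) holds. At least $\ell$ base joints of the block move right by at least $a/2$, and their squared distances to the origin grow by at least $3a/8$. Since $\ell sn\asymp n^2/B$, condition (iii) holds with an absolute constant $c_0$.

Lemma 5 now applies with $a^2=c\min\{\ell^2R^2,N/(\ell M)\}$. Taking
$$\ell=\min\big\{\lfloor g/4\rfloor,\ \lceil(N/(MR^2))^{1/3}\rceil\big\}$$
makes $a^2$ comparable to the first term of (1). For exact measurements, take $\ell=\lfloor g/4\rfloor$ and $a=0.3\,\ell R$. Then $a$ is bounded below by an absolute constant and $B\ge w\ge NR/8$, which proves the last claim.

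**Straight rows with sideways jitter.** Now the spine runs up the left side of the square, with joints $0.8R$ apart. The rows lie at $w$ consecutive multiples of $1.6R$ in the height interval $[0.4,0.95]$. Each crosses the square in a straight line, with joints $0.8R$ apart. There are at most $1.25(w+1)/R+1\le2N/3$ joints.

Each sensor off the spine forms its own set $I_b$, and is raised by $a\le R/10$ when $\theta_b=1$. Thus $B\asymp n$. Such a sensor is in range of exactly the sensors at its own joint and at the adjacent joints of its row. Hence $G$ is again connected and independent of $\theta$.

A flip changes at most $3s$ in-range squared distances, each by $a^2$, so we may take $\kappa=3sa^4$. It changes the squared distance to the origin by at least $0.8a$, which gives (iii). Lemma 5 applies with $a^2=c\min\{R^2,\sqrt{N/n},n/M\}$. This is the second term of (1), and the larger of the two terms is at least $\psi/2$. $\diamond$

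Theorems 1 and 2 answer the opening question. For fixed Gaussian noise and $4/n\le R\le1/6$, the error can tend to zero uniformly over connected deployments if and only if
$$\frac{n^2p}{\min\{nR,1/R\}}\to\infty .$$

## VII. Discussion

Consider Assumption 1 first. It tells us which detected pairs are in range. This may seem minor when nearly all detected pairs are in range. However, a group of sensors attached to the network by one short link and one long link cannot be placed unless we can tell which link is which.

**Theorem 3:** *Let $n\ge36$ and $4/n\le R\le n^{-1/2}$, and let the noise be $\mathcal N(0,\sigma^2)$ with $\sigma>0$. Suppose that an estimator sees the detected pairs and their values, and knows $R,p,\sigma$, but is not given $G$. Then on some connected deployment its error is at least $c\min\{1,1/(np)\}$.*

The proof is in the Appendix. At $R=n^{-1/2}$, vanishing error needs only $M\gg\sqrt n$ with Assumption 1, but requires $M\gg n$ without it.

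Assumption 2 can be relaxed gradually. If $G$ has $k$ components, the proof of Lemma 4(a) gives $K\le k+12N/h$. The error is then at most $C(\psi+k/M)$.

Finally, the reconstruction yields positions. Let $Q$ be the true centered Gram matrix and $\hat Q_2$ the best rank-2 approximation of $\hat Q$. Then $\|\hat Q_2-Q\|_F\le2\|\hat Q-Q\|_F\le\|\hat D-D\|_F$. By Lemma 1, under the hypotheses of Theorem 1, MDS on $\hat D$ recovers the positions up to isometry with mean squared error at most $C\sqrt\psi$.

## VIII. Conclusions and Future Work

In the sampling model of [1], a known connected disk graph reduces the required number of long-range measurements from order $n$ to order $\min\{nR,1/R\}$. Formula (1) gives the optimal worst-case error at a fixed level of Gaussian noise, for $4/n\le R\le1/6$.

Three questions remain open. *(i)* We have not determined the dependence on $\sigma$ as $\sigma\to0$. *(ii)* Our upper bound uses sub-Gaussian noise, whereas [1] postulates only bounded variance. *(iii)* Regular deployments may admit errors far below the worst case, and it would be useful to have an algorithm that is optimal for each deployment separately.

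## Appendix

**Proof of Lemma 1:** By the polar decomposition, we may replace $Y$ by $YO$ so that $J=X^TY$ is symmetric and positive semidefinite. Put $A=X^TX+Y^TY$, so that $H^TH=A-2J$. Since $\operatorname{tr}(H^THJ)\ge0$,
$$\|HH^T\|_F^2\le\operatorname{tr}\big((A-2J)(A+2J)\big)\le2\|X^TX\|_F^2+2\|Y^TY\|_F^2-4\|J\|_F^2=2\|F\|_F^2 .$$

Let $\Pi$ be the projection onto the column space of $X$. Then $(I-\Pi)H=(I-\Pi)Y$, and so
$$\|H\|_F^2=\operatorname{tr}(\Pi HH^T)+\operatorname{tr}F-\operatorname{tr}(\Pi F).$$
The second inequality follows from $\|\Pi\|_F\le\sqrt2$. If $H$ has two columns, then $\|H\|_F^2\le\sqrt2\|HH^T\|_F$, which gives the third. $\diamond$

**Proof of Lemma 2:** The matrix $W$ has zero diagonal. Its entries above the diagonal are independent and have mean zero. Since $D_{ij}\le2$, $p_{ij}\ge p$ and the noise is sub-Gaussian,
$$\mathbb E|W_{ij}|^k\le k!\,C^kp^{1-k}\qquad(k\ge2).\tag{3}$$

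Let $\mathcal B=\{f\in\mathcal V:\|f\|_\infty\le1,\ \|f\|^2\le\tau\}$ and $Z=\sup_{f,g\in\mathcal B}|f^TWg|$. For fixed $f,g\in\mathcal B$,
$$f^TWg=\sum_{i<j}(f_ig_j+f_jg_i)W_{ij}.$$
The coefficients are at most $2$ in absolute value, and their squares sum to at most $2\tau^2$. By (3) and Bernstein's inequality [20, Theorem 2.10], with probability at least $1-2e^{-t}$,
$$|f^TWg|\le C\big(\tau\sqrt{t/p}+t/p\big)\le C(K+t)/p .$$

In the norm whose unit ball is $\mathcal B$, this ball has a $1/4$-net of at most $9^{3K}$ points. Moreover, $Z$ is at most twice the maximum over pairs of net points. A union bound gives $Z\le C(K+\xi)/p$, with $\xi$ as in the statement. By rescaling, all $f,g\in\mathcal V$ with entries bounded by $12$ satisfy
$$|f^TWg|\le CZ\big(1+\max\{\|f\|^2,\|g\|^2\}/\tau\big).\tag{4}$$

Now let $h_i$ be the rows of $H$. On a patch $P$ they are an affine function of $u_i$. After padding $H$ with zero columns if necessary, they therefore lie in the span of three orthonormal vectors $e_{P,1},e_{P,2},e_{P,3}$. For $i\in P$, put $f_\alpha(i)=\langle h_i,e_{P,\alpha}\rangle$. Each $f_\alpha$ lies in $\mathcal V$, has entries bounded by $12$, and has norm at most $\|H\|_F$. We have
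$$\langle W,HH^T\rangle=\sum_{\alpha,\beta=1}^3\ \sum_{P,P'}\Big(\sum_{i\in P,\,j\in P'}W_{ij}f_\alpha(i)f_\beta(j)\Big)\langle e_{P,\alpha},e_{P',\beta}\rangle .$$

Grothendieck's inequality [21] states that a sum $\sum A_{PP'}\langle v_P,v'_{P'}\rangle$ over unit vectors is at most twice its maximum over signs $v_P,v'_{P'}\in\{\pm1\}$, in absolute value. Changing the sign of $f_\alpha$ on whole patches keeps it in $\mathcal V$ and preserves both norms. Applying (4) for each $\alpha,\beta$ gives
$$|\langle W,HH^T\rangle|\le C(\tau^2+\xi/p)\big(1+\|H\|_F^2/\tau\big).$$

Finally, $H$ has rank at most $3K$, so $\|H\|_F^2\le\sqrt{3K}\,\|HH^T\|_F$. Using this and $1/p=\tau^2/K$ in the terms that contain $\xi$ proves the lemma. $\diamond$

**Proof of Lemma 3:** Condition on the measurements inside patches. Move each local map by its optimal isometry, obtaining points $\bar x_i$ with matrix of squared distances $\bar D$. An optimal isometry aligns centroids, so each $\bar x_i$ is within distance $2$ of the unit square. The configuration thus has diameter less than $6$, and
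$$|D_{ij}-\bar D_{ij}|\le8(\|x_i-\bar x_i\|+\|x_j-\bar x_j\|).$$
The matrix $\mathbb ES$ equals $\bar D$ inside patches and $D$ elsewhere. Therefore
$$\|\mathbb ES-\bar D\|_F\le\|D-\bar D\|_F\le16n\delta .\tag{5}$$

Let $\bar X$ be the centered matrix of the points $\bar x_i$, padded with zero columns to size $n\times n$. Its columns lie in $\mathcal V$, and $\bar Q=\bar X\bar X^T$ is feasible in step 3. Put $\Delta=\hat D-\bar D$ and $F=\hat Q-\bar Q$. Then $F=-\frac12L\Delta L$, so $\|F\|_F\le\|\Delta\|_F/2$.

Apply Lemma 1 to $\bar X$ and $\hat Q^{1/2}$. The resulting $H$ has columns in $\mathcal V$ and rows of norm at most $12$, and
$$\|HH^T\|_F\le\|\Delta\|_F,\qquad\|H\|_F^2\le\operatorname{tr}F+2\|\Delta\|_F .\tag{6}$$

If $z$ is the diagonal of $F$, then
$$\Delta+2HH^T=z\mathbf 1^T+\mathbf 1z^T-2(\bar XH^T+H\bar X^T).$$
On each patch, $z$ is a polynomial of degree at most two in $u_i$. Only the first two columns of $H$ enter the last term. Hence the right side lies in a space $\mathcal T$ of symmetric matrices, of dimension at most $12K$, that does not depend on $W$. Let $\zeta$ be the Frobenius norm of the projection of $W$ onto $\mathcal T$. Summing variances over an orthonormal basis of $\mathcal T$ and using (3) gives $\mathbb E\zeta^2\le C\tau^2$.

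Comparing the objective at $\hat Q$ and at $\bar Q$, with optimization error at most $1\le\tau^2$, we obtain
$$\begin{aligned}\|\Delta\|_F^2+\lambda\operatorname{tr}F&\le2\langle S-\bar D,\Delta\rangle+\tau^2\\&\le(32n\delta+6\zeta)\|\Delta\|_F+4|\langle W,HH^T\rangle|+\tau^2 .\end{aligned}$$
Apply Lemma 2 and then (6). Because $\lambda=4C_1\tau$, the terms in $\operatorname{tr}F$ cancel, leaving
$$\|\Delta\|_F^2\le C\big(n\delta+\zeta+(1+\xi)\tau\big)\|\Delta\|_F+C(1+\xi)\tau^2 .$$
Hence $\mathbb E\|\Delta\|_F^2\le C(n^2\delta^2+K/p)$. Combine this with (5), divide by $n^2$, and remove the conditioning. $\diamond$

**Proof of Lemma 4:** The square is covered by $\lceil\sqrt2/R\rceil^2\le6/R^2$ cells of diameter at most $R$. So $G$ can be partitioned into at most $6N$ cliques, and every independent set has at most $6N$ vertices.

(a) By maximality, every sensor is within $2h+1$ hops of its center. Thus $\delta\le3hR$.

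Suppose $K\ge2$. From each center, follow a shortest path toward another center, and mark the vertices at steps $0,2,\dots,2\lfloor h/2\rfloor$. Marked vertices on one path are nonadjacent, because the path is shortest. Marked vertices on different paths are at least two hops apart, because their centers are at least $2h+2$ hops apart. We have found an independent set of size at least $Kh/2$, so $K\le12N/h$.

(b) The bound on $K$ is immediate. Consider a clique of $s$ sensors with noise matrix $E$ and centered Gram matrix $Q$. The doubly centered data used by MDS differ from $Q$ by at most $\|E\|_2/2$ in spectral norm. By Weyl's inequality, every eigenvalue that MDS discards has absolute value at most $\|E\|_2/2$.

The output Gram matrix $Q'$ thus satisfies $\|Q'-Q\|_2\le\|E\|_2$. The difference has rank at most $4$, so $\|Q'-Q\|_F\le2\|E\|_2$. By Lemma 1, the squared position errors in this clique sum to at most $4\|E\|_2$. Projection onto the unit disk cannot increase them, since the centered true positions lie in that disk.

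A symmetric sub-Gaussian matrix satisfies $\mathbb E\|E\|_2\le C\sqrt s$ [21]. Summing over cliques and using the Cauchy–Schwarz inequality gives $n\,\mathbb E\delta^2\le C\sqrt{Kn}$. $\diamond$

**Proof of Lemma 5:** Let $P_\theta$ be the law of everything the scheme sees, and let $\theta^b$ be $\theta$ with bit $b$ flipped. Let $T_b$ count the requests that involve $I_b$, so that $\sum_b\mathbb E_\theta T_b\le2M$.

By (i), flipping $\theta_b$ changes the mean of such an answer by at most $Ca$. It does not affect other answers. The chain rule for relative entropy gives
$$\operatorname{KL}(P_\theta\,\|\,P_{\theta^b})\le C(\kappa+a^2\,\mathbb E_\theta T_b).$$
By Pinsker's and Jensen's inequalities, the average of $\operatorname{TV}(P_\theta,P_{\theta^b})$ over $\theta$ and $b$ is at most $1/2$ when $\kappa+Ma^2/B$ is small enough.

With exact measurements and $\kappa=0$, the two runs can be coupled to agree until a request involves $I_b$. The total variation distance is then at most $\mathbb E_\theta T_b$, and its average is at most $2M/B\le1/2$.

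Let $A_0,A_1$ be the two values of the block in (iii). For any estimate $\hat A$ of this block, the sum of its mean squared errors under $\theta$ and $\theta^b$ is at least
$$\tfrac12\|A_0-A_1\|_F^2\,\big(1-\operatorname{TV}(P_\theta,P_{\theta^b})\big).$$
The blocks are disjoint. Average over $\theta$, sum over $b$, and divide by $n^2$. $\diamond$

**Proof of Theorem 3:** Here $N=n$. Put $s=\lceil1/(np)\rceil$ and $q=snp$, so that $1/q\asymp\min\{1,1/(np)\}$. If $M$ is bounded by a constant, or if $R>1/(128\sqrt q)$, Theorem 2 already gives error at least $c/q$. We assume that neither holds.

*The frame.* Take the straight comb from the proof of Theorem 2, with one sensor per joint and no jitter. Keep every second row. This leaves $w'\asymp nR$ rows, spaced $3.2R$ apart. A *slot* is a row sensor whose abscissa is a multiple of $1.6R$ and is at least $1/4$. The number of slots is of order $n$. Put
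$$u=\Big\lfloor\frac1{64R\sqrt q}\Big\rfloor\ge2,\qquad\eta=3.2Ru\asymp q^{-1/2}.$$

A *window* consists of $u$ consecutive slots, at the same abscissas, in each of $\min\{u,w'\}$ consecutive rows. Since $R\le n^{-1/2}$, its size $m$ is at least $cn\eta^2$. A *pair of windows* consists of two windows in the same rows, with $20u$ slots between them in each row. Each row has at least $22u$ slots, so we can choose disjoint pairs that cover a constant fraction of all slots.

We have $m\ge2s$. If $s=1$, this follows from $u\ge2$. If $s>1$, then $q\le2$, so $m\ge cn$, while $s\le2n/M$ and $M$ is large.

*The leaves.* To each pair of windows assign $\lfloor m/(2s)\rfloor$ *leaves*, each a group of $s$ new sensors. Give these leaves distinct, uniformly random slots in the pair. In each leaf, choose a uniformly random *connector* and place it exactly $R$ above the slot. Place the other members $R+\nu$ above the slot, where $\nu>0$ is tiny.

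Each leaf is then a clique, joined to the rest of $G$ only by the edge from its connector to its slot. The leaves contain between $cn$ and $n/12$ sensors. The remaining sensors, at least $n/4$ of them, go to the origin. Every deployment obtained in this way is connected.

We may assume that the estimates lie in $[0,2]$. As $\nu\to0$, the disk graph stays the same and the law of the data converges in total variation. It therefore suffices to treat the limit, in which all members of a leaf coincide but only the connector is certain to detect the slot.

*One leaf.* Fix a leaf, and reveal the slots and connectors of all other leaves. Let $A_0,A_1$ be the sets of free slots in its left and right windows. Each has between $m/2$ and $m$ elements, so the leaf lies over each set with probability at least $1/3$.

The windows are at least $10\eta$ apart horizontally, lie at abscissa at least $1/4$, and have height at most $\eta$. Hence the squared distance from the leaf to the origin is larger by at least $5\eta-2\eta=3\eta$ over $A_1$ than over $A_0$. Let $P_0,P_1$ be the laws of the data in the two cases. We show that they overlap.

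Let $\Omega$ be the set of detected pairs between this leaf and all other sensors. Let $P_*$ be the law under which each such pair is detected independently with probability $p$. Let $Z_k$ count the pairs of $\Omega$ that end in $A_k$, and put
$$\mu_k=\mathbb E_*Z_k=ps|A_k|\ge cq\eta^2\ge c .$$
Forcing one given pair to be detected multiplies the probability of $\Omega$ by the indicator of that pair, divided by $p$. Averaging over the connector and the slot shows that, under $P_k$, the set $\Omega$ has density $Z_k/\mu_k$ with respect to $P_*$.

Given $\Omega$, the reported values follow a mixture of Gaussian laws under either hypothesis. The means of any two components differ by at most $C\eta$ in each coordinate. All other data have the same law under both hypotheses and are independent of these. The Hellinger affinity is jointly concave, so
$$\int\sqrt{dP_0\,dP_1}\ \ge\ \mathbb E_*\Big[\sqrt{\frac{Z_0Z_1}{\mu_0\mu_1}}\;e^{-C\eta^2|\Omega|}\Big].$$

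Under $P_*$, the variables $Z_0,Z_1$ are independent binomials. By the Paley–Zygmund inequality, both are at least half their means with probability at least some constant $c_1$. Also $\mathbb E_*|\Omega|\le q$, so $|\Omega|>2q/c_1$ has probability at most $c_1/2$. Since $q\eta^2\le1$, the affinity is bounded below by a constant. By Le Cam's inequality [18], so is $1-\operatorname{TV}(P_0,P_1)$.

Every entry of $D$ between this leaf and a sensor at the origin therefore has Bayes mean squared error at least $c\eta^2$. Over all leaves there are at least $cn^2$ such entries. The error, averaged over the random deployment, is at least $c\eta^2\ge c/q$. $\diamond$
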